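# ISOLATION OF STATIONARY POINTS IN THE CONTROL OF DIFFUSION COEFFICIENTS: A SHARP THRESHOLD SET BY AN INACTIVE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semilinear control problems with a Tikhonov term, the standard second order sufficient condition excludes other stationary points from an $L^2$-neighborhood of a solution. We ask whether this remains true when the control is the diffusion coefficient of an elliptic equation. For a Hölder continuous stationary point $\bar u$ with inactive bounds and coercive second derivative, the answer is given by an explicit number $\Lambda_*$, which depends on the inactive lower bound. If the Tikhonov parameter exceeds $\Lambda_*$, then $\bar u$ is isolated in $L^2$. If it is smaller, then every $L^2$-neighborhood of $\bar u$ contains a continuum of strict local minima in the $L^\infty$ sense. This can happen even when $\bar u$ is the unique global solution and the cost grows quadratically on the whole feasible set. Isolation is not decided when the parameter equals $\Lambda_*$, but we show that Lipschitz stability in $L^2$ holds if and only if it is strictly larger. The sufficient condition for isolation also covers active bounds.

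**AMS subject classifications.** 49K20, 49K40, 35J57, 35R30

**Key words.** Control in the coefficients, second order optimality conditions, local uniqueness, two-norm discrepancy, thin layers

## 1. Introduction.

A second order sufficient condition is used for two purposes. It certifies that a stationary point is a local minimum, and it shows that the optimality system has no other solution nearby. The second property is the relevant one for a numerical method that solves this system.

In function spaces, the meaning of "nearby" matters. Casas and Tröltzsch [4] considered semilinear problems with bound constraints and a cost that is strongly convex with respect to the control. They proved that the usual second order condition has three consequences in an $L^2$-neighborhood, although the functional may be twice differentiable only in $L^\infty$: quadratic growth, absence of other stationary points, and coercivity of the second derivative [4, Theorem 2.3, Corollary 2.6, Theorem 2.7]. Their Example 1.2 shows that solutions may accumulate if the cost is not convex in the control.

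We keep the bound constraints and the strongly convex control cost, and move the control into the leading coefficient:

$$
(\mathrm P)\qquad \min_{u\in\mathcal K}J(u)=\frac12\|y_u-y_d\|_2^2+\frac\Lambda2\|u-u_d\|_2^2,
$$

$$
-\operatorname{div}(u\nabla y_u)=f\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\partial\Omega,\qquad \mathcal K=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}.
$$

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain of class $C^{1,1}$, $f,y_d,u_d\in L^\infty(\Omega)$, $\Lambda>0$ and $0<\alpha<\beta$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $B_2(\bar u;\varepsilon)$ for an $L^2$-ball. The state equation is still affine in $u$, and the Hamiltonian is still a strongly convex quadratic function of $u$. Is a nondegenerate solution still isolated among the stationary points?

**Example 1.1.** *Let $\Omega$ be the unit ball, $\alpha=1/2$, $\beta=2$, $f=n$, and*

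$$
y_d(x)=n+\tfrac12(1-|x|^2),\qquad u_d(x)=1+|x|^2/\Lambda .
$$

*For $\Lambda>4$, the control $\bar u\equiv1$ is the unique global solution, $J''(\bar u)$ is coercive in $L^2(\Omega)$, and*

$$
J(u)\ge J(\bar u)+(\Lambda/2-2)\|u-\bar u\|_2^2\qquad\forall u\in\mathcal K .
$$

*If $\Lambda>6$, then $\bar u$ is an isolated stationary point in $L^2(\Omega)$. If $4<\Lambda<6$, then an $L^2$-continuous curve of stationary points starts at $\bar u$. Each of them is a strict local minimum in the $L^\infty$ sense, and their costs fill an interval.*

These claims are verified in §4. To explain the number 6, let $\varphi_u\in H_0^1(\Omega)$ be the adjoint state, defined by $-\operatorname{div}(u\nabla\varphi_u)=y_u-y_d$, and set

$$
h_u=\frac{|\nabla y_u||\nabla\varphi_u|-\nabla y_u\cdot\nabla\varphi_u}{2}=-\min_{|\theta|=1}(\nabla y_u\cdot\theta)(\nabla\varphi_u\cdot\theta)\ \ge0 .
\tag{1.1}
$$

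For a stationary point $\bar u$, write $h=h_{\bar u}$ and

$$
\Lambda_*=\max_{x\in\bar\Omega}\ \frac{\bar u(x)+\alpha}{\alpha^2}\,h(x).
\tag{1.2}
$$

**Theorem 1.2.** *Let $\bar u$ be a Hölder continuous stationary point of* (P) *with $\alpha<\bar u<\beta$ in $\bar\Omega$. Assume that $J''(\bar u)v^2\ge\nu\|v\|_2^2$ for all $v\in L^\infty(\Omega)$ and some $\nu>0$.*

1. *If $\Lambda>\Lambda_*$, then some ball $B_2(\bar u;\varepsilon)$ contains no other stationary point.*
2. *If $\Lambda<\Lambda_*$, then every ball $B_2(\bar u;\varepsilon)$ contains a continuum of stationary points, each of which is a strict local minimum in the $L^\infty$ sense.*
3. *The inequality $\Lambda>\Lambda_*$ is equivalent to the following property. There exist $\varepsilon,C>0$ such that $\|u-\bar u\|_2\le C\|e\|_2$ whenever $e\in L^2(\Omega)$ and $u\in\mathcal K\cap B_2(\bar u;\varepsilon)$ is a stationary point of $J-(e,\cdot)_{L^2}$.*

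The function $h_u$ is known from the maximum principle for control in the coefficients; see Lou and Yong [12], [13], and Wachsmuth [17], who also discusses the earlier work of Raitums. When the bounds are inactive, that principle requires $\Lambda\ge2h/\alpha$, while $J''(\bar u)\ge0$ requires $\Lambda\ge 2h/\bar u$. Wherever $h>0$, we have

$$
\frac{2h}{\bar u}<\frac{2h}{\alpha}<\frac{(\bar u+\alpha)h}{\alpha^2}.
$$

Local uniqueness therefore has its own threshold, which is stricter than both necessary conditions. To our knowledge it has not been identified before.

Problems of this type need not have a solution [14], and they are usually treated with a compact regularization. Aßmann and Rösch [2] derive second order sufficient conditions with an $H^s$ penalty. Alalabi, Bociu and Manns [1] use total variation and prove differentiability in $L^q$ for large finite $q$. Quadratic growth for semilinear problems without convexity in the control is characterized in [3]. Pighin [15] and Christof and Hafemeyer [6] show that tracking problems can have several global solutions for suitable targets, which is a different issue from accumulation at a nondegenerate solution.

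Our proofs use the sum and difference of state and adjoint state, and the localization of energy identities. Both are standard in optimal design and homogenization [5], [16]. The additional stationary points take the value $\alpha$ in a thin curved layer, and resemble the weakly stable two-phase states of Ericksen's bar [7]. They are constructed with the help of the gradient estimates of Li and Nirenberg [10], which extend those of Li and Vogelius [11] to systems.

The paper is organized as follows. In §2 we derive exact expansions of $J$ and $J'$ and a semicontinuity lemma. Isolation is proved in §3, and accumulation in §4. In §5 we show that isolation cannot be obtained from local convexity: if $h\not\equiv0$ in Theorem 1.2, then $J$ is not convex in any $L^\infty$-neighborhood of $\bar u$.

## 2. Second order analysis of the control problem.

Integrals are taken over $\Omega$ unless another set is indicated. The functional $J$ is of class $C^2$ on the open subset of $L^\infty(\Omega)$ formed by the functions with positive essential infimum, and

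$$
J'(u)v=\int d_u\,v,\qquad d_u=\Lambda(u-u_d)-\nabla y_u\cdot\nabla\varphi_u\in L^1(\Omega).
$$

A control $u\in\mathcal K$ is *stationary* if $J'(u)(\tilde u-u)\ge0$ for all $\tilde u\in\mathcal K$.

For $c\in\mathcal K$ and $F\in L^2(\Omega)^n$, let $T_cF\in H^1_0(\Omega)$ be the solution of

$$
\int c\,\nabla T_cF\cdot\nabla\xi=-\int F\cdot\nabla\xi\qquad\forall\xi\in H_0^1(\Omega).
$$

Then

$$
\int c\,|\nabla T_cF|^2\le\int\frac{|F|^2}{c}.
\tag{2.1}
$$

Suppose that $c_k\in\mathcal K$ and $c_k\to c$ in $L^2(\Omega)$. If $F_k\rightharpoonup F$ weakly in $L^2(\Omega)^n$, then $T_{c_k}F_k\rightharpoonup T_cF$ weakly in $H_0^1(\Omega)$. If $F_k\to F$ strongly, then the convergence is strong, because

$$
T_{c_k}F_k-T_cF=T_{c_k}\big(F_k-F+(c_k-c)\nabla T_cF\big).
$$

In particular, $y_u$, $\varphi_u$ and $J(u)$ depend continuously on $u\in\mathcal K$ for the $L^2$-norm. We use these facts without further comment.

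**Lemma 2.1.** *Let $u,\tilde u\in\mathcal K$ and $v=\tilde u-u$. Set $z=T_{\tilde u}(v\nabla y_u)$ and $\zeta=T_{\tilde u}(v\nabla\varphi_u)$, and let $\chi\in H_0^1(\Omega)$ solve $-\operatorname{div}(\tilde u\nabla\chi)=z$. Then*

$$
J(\tilde u)-J(u)=J'(u)v+\frac\Lambda2\|v\|_2^2+\frac12\|z\|_2^2+\int\tilde u\,\nabla z\cdot\nabla\zeta,
\tag{2.2}
$$

$$
[J'(\tilde u)-J'(u)]v=\Lambda\|v\|_2^2+\|z\|_2^2+\int(\tilde u+u)\nabla z\cdot\nabla\zeta-\int v\,\nabla z\cdot\nabla\chi .
\tag{2.3}
$$

*Proof.* Subtracting the equations gives $y_{\tilde u}-y_u=z$ and $\varphi_{\tilde u}-\varphi_u=\zeta+\chi$. Moreover,

$$
-\int v\nabla y_u\cdot\nabla\zeta=-\int v\nabla\varphi_u\cdot\nabla z=\int\tilde u\nabla z\cdot\nabla\zeta,\qquad -\int v\nabla y_u\cdot\nabla\chi=\|z\|_2^2 .
$$

Inserting these relations in $\int(d_{\tilde u}-d_u)v$ yields (2.3). Identity (2.2) follows from

$$
\int(y_u-y_d)z=\int(\tilde u-v)\nabla\varphi_u\cdot\nabla z=-\int v\nabla y_u\cdot\nabla\varphi_u+\int\tilde u\nabla z\cdot\nabla\zeta.\qquad\square
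$$

The same computation holds for all coefficients with positive essential infimum. Replacing $v$ by $sv$ and letting $s\to0$, we obtain

$$
J''(u)v^2=\Lambda\|v\|_2^2+\|z\|_2^2+2\int u\nabla z\cdot\nabla\zeta,\qquad z=T_u(v\nabla y_u),\quad\zeta=T_u(v\nabla\varphi_u).
\tag{2.4}
$$

**Lemma 2.2.** *Let $u\in\mathcal K$. If $u$, $\nabla y_u$ and $\nabla\varphi_u$ are continuous near $x_0\in\Omega$, then*

$$
\inf_{v\in L^\infty(\Omega)\setminus\{0\}}\frac{J''(u)v^2}{\|v\|_2^2}\le\Lambda-\frac{2h_u(x_0)}{u(x_0)} .
$$

*Proof.* Let $|\theta|=1$ and $c_k(x)=\cos(k\theta\cdot x)$. We claim that, for every $F\in L^2(\Omega)^n$,

$$
\nabla T_u(c_kF)+c_k\,u^{-1}(F\cdot\theta)\theta\to0\quad\text{in }L^2(\Omega)^n .
$$

By linearity, density and (2.1), two cases suffice. If $F=ug\theta$ with $g\in C_c^1(\Omega)$, we use $c_kg\theta=\nabla(k^{-1}g\sin(k\theta\cdot x))+o(1)$ and $T_u(u\nabla\xi)=-\xi$. If $F\in C_c^1(\Omega)^n$ and $F\cdot\theta=0$, then $\operatorname{div}(c_kF)=c_k\operatorname{div}F\to0$ in $H^{-1}(\Omega)$.

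For $v_0\in C_c(\Omega)$, the claim and (2.4) give $\|c_kv_0\|_2^2\to\frac12\|v_0\|_2^2$ and

$$
J''(u)(c_kv_0)^2\to\frac12\int\Big(\Lambda+\frac2u(\nabla y_u\cdot\theta)(\nabla\varphi_u\cdot\theta)\Big)v_0^2 .
$$

Choose $\theta$ optimal in (1.1) at $x_0$, and shrink the support of $v_0$ to $x_0$. $\square$

From now on we fix $\bar u$ and write $\bar y=y_{\bar u}$, $\bar\varphi=\varphi_{\bar u}$, $\bar d=d_{\bar u}$, $a=\nabla\bar y$ and $b=\nabla\bar\varphi$.

*Assumption (C1):* $\bar u\in\mathcal K$ is stationary, and $\bar u$, $a$ and $b$ are continuous in $\bar\Omega$.

Under (C1), the form $J''(\bar u)$ extends continuously to $L^2(\Omega)$. For a positive function $t$, set

$$
Q_t=\tfrac12(ta-t^{-1}b).
$$

If $t^4=(|b|^2+\eta)/(|a|^2+\eta)$ with $\eta>0$, then

$$
2|Q_t|^2\le(|a|^2+\eta)^{1/2}(|b|^2+\eta)^{1/2}-a\cdot b .
$$

Uniform approximation of this $t$ proves the following:

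$$
\text{for every }\eta>0\text{ there is a positive }t\in C^1(\bar\Omega)\text{ with }|Q_t|^2\le h+\eta\text{ in }\bar\Omega .
\tag{2.5}
$$

The next lemma takes the place of the semicontinuity assumption (A2) of [4].

**Lemma 2.3.** *Assume* (C1), *and let $\kappa\in C(\bar\Omega)$ be positive. Let $u_k\in\mathcal K$ and $0\le m_k\le\kappa u_k$. Suppose that $u_k\to\bar u$, $m_k\to2\bar u$ and $v_k\rightharpoonup v$ in $L^2(\Omega)$. Then $z_k=T_{u_k}(v_ka)$ and $\zeta_k=T_{u_k}(v_kb)$ satisfy*

$$
\liminf_{k\to\infty}\Big\{\|z_k\|_2^2+\int m_k\nabla z_k\cdot\nabla\zeta_k+\int\frac{\kappa h}{u_k}v_k^2\Big\}\ge J''(\bar u)v^2-\int\Big(\Lambda-\frac{\kappa h}{\bar u}\Big)v^2 .
$$

*Proof.* Write $v_k=v+(v_k-v)$. The sequences $T_{u_k}(va)$ and $T_{u_k}(vb)$ converge strongly in $H_0^1(\Omega)$, while those generated by $v_k-v$ converge weakly to zero. The weights $m_k$ and $1/u_k$ are bounded and converge in measure. Hence the mixed terms tend to zero, and by (2.4) the terms containing only $v$ tend to the right hand side. We may therefore assume $v=0$. Then $z_k,\zeta_k\to0$ in $L^2(\Omega)$.

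Given $\eta>0$, use (2.5) to choose positive $s,t\in C^1(\bar\Omega)$ with $\kappa\le s^2$ and $s^2|Q_t|^2\le\kappa h+\eta$. Set

$$
e_k=\frac s2(tz_k-t^{-1}\zeta_k),\qquad E_k=\frac s2(t\nabla z_k-t^{-1}\nabla\zeta_k).
$$

Both $e_k$ and $\nabla e_k-E_k$ tend to zero in $L^2$. Test the equation for $z_k$ with $st\,e_k/2$ and the equation for $\zeta_k$ with $se_k/(2t)$, and subtract. This gives

$$
\int u_k|E_k|^2=-\int v_k\,sQ_t\cdot E_k+o(1).
$$

By Young's inequality,

$$
\int u_k|E_k|^2\le\int\frac{\kappa h+\eta}{u_k}v_k^2+o(1).
$$

On the other hand, almost everywhere,

$$
m_k\nabla z_k\cdot\nabla\zeta_k\ge-\frac{m_k}4|t\nabla z_k-t^{-1}\nabla\zeta_k|^2\ge-u_k|E_k|^2 .
$$

Since $\eta$ is arbitrary, the lemma follows. $\square$

## 3. Isolation of stationary points.

In this section the bounds may be active. The critical cone $C_{\bar u}$ consists of the functions $v\in L^2(\Omega)$ such that $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $\bar d\ne0$.

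**Theorem 3.1.** *Assume* (C1) *and $J''(\bar u)v^2>0$ for all $v\in C_{\bar u}\setminus\{0\}$. Suppose that there is $\tau>0$ such that, almost everywhere in $\Omega$,*

$$
\bar d\,(w-\bar u)+\Big(\Lambda-\frac{(\bar u+\alpha)h}{\alpha w}\Big)(w-\bar u)^2\ge\tau(w-\bar u)^2\qquad\forall w\in[\alpha,\beta].
\tag{3.1}
$$

*This holds in particular if $\Lambda>\Lambda_*$. Then there exist $\varepsilon,\delta>0$ such that*

$$
J'(u)(u-\bar u)\ge\delta\|u-\bar u\|_2^2\qquad\forall u\in\mathcal K\cap B_2(\bar u;\varepsilon).
\tag{3.2}
$$

*Proof.* Stationarity gives $\bar d\,(w-\bar u)\ge0$, so $\Lambda>\Lambda_*$ implies (3.1) with $\tau=\Lambda-\Lambda_*$.

Suppose that (3.2) fails. Then there are $u_k\in\mathcal K$ with

$$
0<\lambda_k=\|u_k-\bar u\|_2\to0,\qquad R_k=\lambda_k^{-2}J'(u_k)(u_k-\bar u)<1/k .
$$

We can assume that $v_k=(u_k-\bar u)/\lambda_k\rightharpoonup v$ in $L^2(\Omega)$. Define $z_k$ and $\zeta_k$ as in Lemma 2.3, and let $\chi_k\in H_0^1(\Omega)$ solve $-\operatorname{div}(u_k\nabla\chi_k)=z_k$.

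The sequence $z_k$ converges strongly in $L^2(\Omega)$, so $\chi_k$ converges strongly in $H_0^1(\Omega)$. Hence $(u_k-\bar u)\nabla\chi_k\to0$ in $L^2$, and (2.3) gives

$$
R_k=\frac1{\lambda_k}\int\bar d\,v_k+\Lambda+\|z_k\|_2^2+\int(u_k+\bar u)\nabla z_k\cdot\nabla\zeta_k+o(1).
\tag{3.3}
$$

The first term on the right is nonnegative and the others are bounded. Therefore $\int\bar d\,v=0$. The sign conditions on $v_k$ pass to the weak limit, so $v\in C_{\bar u}$.

Set $\kappa=1+\bar u/\alpha$, $m_k=u_k+\bar u$ and $g_k=\Lambda-\tau-\kappa h/u_k$. Since $u_k\ge\alpha$, we have $m_k\le\kappa u_k$. Condition (3.1) shows that $\bar d\,v_k/\lambda_k+g_kv_k^2\ge0$ in $\Omega$, and that $g_k\ge0$ in $N=\{\bar d=0\}$. The sequence $\sqrt{g_k}\,v_k$ converges weakly in $L^2(N)$, and $v$ vanishes outside $N$. Thus

$$
\liminf_{k\to\infty}\int\Big(\frac{\bar d\,v_k}{\lambda_k}+g_kv_k^2\Big)\ge\liminf_{k\to\infty}\int_Ng_kv_k^2\ge\int\Big(\Lambda-\tau-\frac{\kappa h}{\bar u}\Big)v^2 .
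$$

Add the inequality of Lemma 2.3, and use (3.3) and $\|v_k\|_2=1$. We obtain

$$
0\ge\liminf_{k\to\infty}R_k\ge\tau(1-\|v\|_2^2)+J''(\bar u)v^2 .
$$

Since $\|v\|_2\le1$, the right hand side is positive both for $v=0$ and for $v\ne0$. This is a contradiction. $\square$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $u\in\mathcal K\cap B_2(\bar u;\varepsilon)$. Then $J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_2^2$. If $u$ is stationary for $J-(e,\cdot)_{L^2}$, then $\|u-\bar u\|_2\le\|e\|_2/\delta$. In particular, $\bar u$ is the only stationary point of* (P) *in this ball.*

*Proof.* For the first claim, integrate (3.2) along the segment from $\bar u$ to $u$. For the second, combine (3.2) with $J'(u)(u-\bar u)\le(e,u-\bar u)_{L^2}$. $\square$

## 4. Accumulation of stationary points.

We now work under the hypotheses of Theorem 1.2.

*Assumption (C2):* $\bar u$ is stationary, $\bar u\in C^{\mu}(\bar\Omega)$ for some $\mu\in(0,1/4)$, $\alpha<\bar u<\beta$ in $\bar\Omega$, and $J''(\bar u)v^2\ge\nu\|v\|_2^2$ for all $v\in L^\infty(\Omega)$, with $\nu>0$.

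Then $\bar d=0$, and $a,b\in C^\mu(\bar\Omega)^n$ by [9, §8.11]. So (C1) holds, and the coercivity extends to $L^2(\Omega)$. Lemma 2.2 gives

$$
\Lambda-2h/\bar u\ge\nu\quad\text{in }\bar\Omega .
\tag{4.1}
$$

Let $S$ be the unit sphere, and fix $x_0\in\Omega$ and $\theta_0\in S$. By (2.5) and (4.1), there is a positive $t\in C^1(\bar\Omega)$ with

$$
2|Q_t|^2<\Lambda\bar u\quad\text{in }\bar\Omega .
\tag{4.2}
$$

After a small uniform modification, $t$ is constant near $x_0$. For $r>0$, set $x_1=x_0-r\theta_0$, and let $B_s$ be the ball with center $x_1$ and radius $s$. We fix $r$ so small that $\bar B_{3r}\subset\Omega$ and $t$ is constant in $B_{3r}$.

For $\varepsilon\le r/2$, let

$$
\mathcal P_\varepsilon=\{\rho\in C^2(S):\rho\ge0,\ \|\rho\|_{C^2(S)}\le\varepsilon\}.
$$

Each $\rho\in\mathcal P_\varepsilon$ defines a layer

$$
D_\rho=\{x_1+s\theta:\ \theta\in S,\ r<s<r+\rho(\theta)\}.
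$$

Up to a null set, $\Omega$ is the union of $\Omega_1=B_r$, $\Omega_2=D_\rho$ and $\Omega_3=\Omega\setminus\overline{B_r\cup D_\rho}$. We write

$$
|G|_\gamma=\sum_{j=1}^3\|G\|_{C^\gamma(\Omega_j)},
$$

where the Hölder quotients are taken with the Euclidean distance. Constants denoted by $C$ do not depend on $\rho$.

The following estimate is a special case of [10, Theorem 1.1].

**Theorem 4.1 (Li and Nirenberg).** *Let $0<\gamma<1/4$ and $\rho\in\mathcal P_{r/2}$. Let $M=M_j$ in $\Omega_j\cap B_{3r}$, where the matrix fields $M_j\in C^\gamma(\bar B_{3r})$ satisfy $M_j\Xi\cdot\Xi\ge c|\Xi|^2$ for all $\Xi\in\mathbb R^{mn}$, with $c>0$. If $W\in H^1(B_{3r})^m$ solves $-\operatorname{div}(M\nabla W)=\operatorname{div}G+g$, then*

$$
\sum_j\|\nabla W\|_{C^\gamma(\Omega_j\cap B_{2r})}\le C\Big(\|W\|_{L^2(B_{3r})}+\|g\|_{L^\infty(B_{3r})}+\sum_j\|G\|_{C^\gamma(\Omega_j\cap B_{3r})}\Big).
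$$

*The constant depends only on $n,m,r,\gamma,c$ and the $C^\gamma$-norms of the $M_j$.*

For $\rho>0$ this follows directly from [10], where the constant is independent of the distance between the interfaces. For $\rho\ge0$, extend the three pieces of $G$ as Hölder functions, replace $\rho$ by $\rho+\eta$, and solve with the same boundary values. As $\eta\to0$, the solutions converge in $H^1$, and the estimate passes to the limit.

We next linearize the optimality system, with the control frozen at $\alpha$ in the layer. For $\Xi=(X,Y)\in\mathbb R^n\times\mathbb R^n$, set

$$
\omega(\Xi)=\frac{b\cdot X+a\cdot Y}{\Lambda},\qquad A\,\Xi=\big(\bar uX+\omega(\Xi)a,\ \bar uY+\omega(\Xi)b\big).
$$

Let $A_\rho=\alpha I$ in $D_\rho$ and $A_\rho=A$ elsewhere. For $W=(z,\psi)\in H_0^1(\Omega)^2$, define

$$
L_\rho W=-\operatorname{div}(A_\rho\nabla W)-(0,z).
$$

**Lemma 4.2.** *Assume* (C2). *There is $\varepsilon>0$ with the following property. For $\rho\in\mathcal P_\varepsilon$, $0<\gamma\le\mu$ and $|G|_\gamma<\infty$, the equation $L_\rho W=\operatorname{div}G$ has a unique solution $W=S_\rho G\in H_0^1(\Omega)^2$, and*

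$$
\|\nabla W\|_2\le C\|G\|_2,\qquad|\nabla W|_\gamma\le C_\gamma|G|_\gamma .
$$

*Proof. Step 1: ellipticity.* Let $\Theta$ multiply the first component by $t^2$ and the second by $t^{-2}$. Put

$$
p=\tfrac12(tX+t^{-1}Y),\qquad q=\tfrac12(tX-t^{-1}Y),\qquad P_t=\tfrac12(ta+t^{-1}b).
$$

Then $b\cdot X+a\cdot Y=2(P_t\cdot p-Q_t\cdot q)$ and $t^2a\cdot X+t^{-2}b\cdot Y=2(P_t\cdot p+Q_t\cdot q)$. Hence

$$
\Theta A\,\Xi\cdot\Xi=2\bar u(|p|^2+|q|^2)+\frac4\Lambda\big[(P_t\cdot p)^2-(Q_t\cdot q)^2\big]\ge c|\Xi|^2
$$

for some $c>0$, by (4.2). Thus $\Theta A_\rho$ is uniformly positive definite. Decreasing $c$, we get

$$
\langle L_\rho W,\Theta W\rangle\ge c\|\nabla W\|_2^2-C\|W\|_2^2 .
\tag{4.3}
$$

*Step 2: the energy estimate.* We claim that $\|\nabla W\|_2\le C\|L_\rho W\|_{H^{-1}}$ for all small $\rho$. Otherwise there are $\rho_k\to0$ and $W_k\rightharpoonup W=(z,\psi)$ with $\|\nabla W_k\|_2=1$ and $L_{\rho_k}W_k\to0$ in $H^{-1}$. By (4.3), $W\ne0$. Since $|D_{\rho_k}|\to0$, we have $L_0W=0$.

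Set $v=\omega(\nabla W)$ and $\zeta=T_{\bar u}(vb)$. The first equation says that $z=T_{\bar u}(va)$. The second, tested with $z$, gives

$$
\int\bar u\nabla\psi\cdot\nabla z=\int\bar u\nabla\zeta\cdot\nabla z+\|z\|_2^2 .
$$

Therefore

$$
\Lambda\|v\|_2^2=\int v\,(b\cdot\nabla z+a\cdot\nabla\psi)=-2\int\bar u\nabla z\cdot\nabla\zeta-\|z\|_2^2 .
$$

This means $J''(\bar u)v^2=0$. So $v=0$, and then $W=0$, a contradiction. The claim gives uniqueness and the first estimate.

*Step 3: existence and the Hölder estimate.* Let $\mathcal X=\{W\in H_0^1(\Omega)^2:|\nabla W|_\gamma<\infty\}$. By the Lax–Milgram theorem, the equation

$$
-\operatorname{div}(\Theta A_\rho\nabla V)=\operatorname{div}G+g
$$

has a unique solution $V\in H_0^1(\Omega)^2$. Apply Theorem 4.1 in $B_{3r}$, and the classical Schauder estimates for systems [8, Chapter 5] in $\Omega\setminus B_{7r/4}$. They give

$$
|\nabla V|_\gamma\le C_\gamma(|G|_\gamma+\|g\|_\infty).
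$$

The equation $L_\rho W=\operatorname{div}G$ is equivalent to

$$
-\operatorname{div}(\Theta A_\rho\nabla W)=\operatorname{div}(\Theta G)-\nabla\Theta\cdot G+\mathcal RW,\qquad \mathcal RW=\Theta(0,z)-\nabla\Theta\cdot A_\rho\nabla W .
$$

The operator $\mathcal R:\mathcal X\to L^\infty(\Omega)^2$ is compact. By the Fredholm alternative in $\mathcal X$ and Step 2, the equation has a solution in $\mathcal X$.

Since $\nabla\Theta=0$ in $B_{3r}$, interpolation on the fixed sets $\Omega$ and $\Omega\setminus\bar B_{3r}$ gives, for every $\eta>0$,

$$
\|\mathcal RW\|_\infty\le\eta|\nabla W|_\gamma+C_\eta\|\nabla W\|_2 ,
$$

uniformly in $\rho$. Absorbing the first term and using Step 2 yields the second estimate. $\square$

For $\theta\in S$, define

$$
\sigma(\theta)=(\bar u-\alpha)\Big[-\frac{\bar u+\alpha}{\alpha^2}(a\cdot\theta)(b\cdot\theta)-\Lambda\Big],
$$

where $\bar u,a,b$ are evaluated at $x_1+r\theta$.

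**Proposition 4.3.** *Assume* (C2). *For $\varepsilon$ small and every $\rho\in\mathcal P_\varepsilon$, there is a control $u_\rho\in\mathcal K$ such that*

$$
u_\rho=\alpha\ \text{ in }D_\rho,\qquad d_{u_\rho}=0\ \text{ a.e. in }\Omega\setminus D_\rho .
$$

*These controls have the following properties.*

1. *The gradients $\nabla y_{u_\rho}$ and $\nabla\varphi_{u_\rho}$ are bounded in $L^\infty(\Omega)^n$, uniformly in $\rho$.*
2. *As $\|\rho\|_{C^2}\to0$, the difference $(u_\rho,\nabla y_{u_\rho},\nabla\varphi_{u_\rho})-(\bar u,a,b)$ tends to zero in the norm of $L^\infty(\Omega\setminus D_\rho)$, and*
$$
\sup_{x_1+s\theta\in D_\rho}|d_{u_\rho}(x_1+s\theta)-\sigma(\theta)|\to0 .
\tag{4.4}
$$
3. *The map $s\mapsto u_{s\rho}$ is continuous from $[0,1]$ to $L^2(\Omega)$, and $u_0=\bar u$.*

*Proof.* For $\Xi=(X,Y)$, set

$$
U(\Xi)=\bar u+\omega(\Xi)+\frac{X\cdot Y}\Lambda,
$$

$$
N(\Xi)=\big(U(\Xi)(a+X)-\bar ua,\ U(\Xi)(b+Y)-\bar ub\big)-A\,\Xi .
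$$

The polynomial $N$ has coefficients in $C^\mu(\bar\Omega)$ and contains only quadratic and cubic terms. Let $\gamma=\mu/2$ and $G_\rho=(\alpha-\bar u)1_{D_\rho}(a,b)$. On the space of fields $\Xi$ that vanish in $D_\rho$ and satisfy $|\Xi|_\gamma<\infty$, consider the map

$$
\Phi(\Xi)=1_{\Omega\setminus D_\rho}\nabla S_\rho\big(G_\rho+N(\Xi)\big).
$$

By Lemma 4.2, on the unit ball of this space,

$$
|\Phi(\Xi)-\Phi(\Xi')|_\gamma\le C(|\Xi|_\gamma+|\Xi'|_\gamma)\,|\Xi-\Xi'|_\gamma .
$$

The same lemma gives $|\Phi(0)|_\mu\le C$ and $\|\Phi(0)\|_2\le C|D_\rho|^{1/2}$. The sets $\Omega_1$ and $\Omega_3$ satisfy a cone condition uniformly in $\rho$. Interpolating on these two sets, we find that $|\Phi(0)|_\gamma\to0$ as $\|\rho\|_{C^2}\to0$.

Hence there is $R_0>0$, independent of $\rho$, such that for small $\rho$ the map $\Phi$ is a contraction with constant $1/2$ of the closed ball of radius $R_0$ into itself. Its fixed point satisfies $|\Xi_\rho|_\gamma\le2|\Phi(0)|_\gamma\to0$. Define

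$$
W_\rho=(z,\psi)=S_\rho\big(G_\rho+N(\Xi_\rho)\big),\qquad u_\rho=\begin{cases}\alpha&\text{in }D_\rho,\\ U(\Xi_\rho)&\text{elsewhere.}\end{cases}
$$

Then $|\nabla W_\rho|_\gamma\le C$. Since $\alpha<\bar u<\beta$ in $\bar\Omega$, we have $u_\rho\in\mathcal K$ for small $\rho$. By construction,

$$
A_\rho\nabla W_\rho+G_\rho+N(\Xi_\rho)=\big(u_\rho\nabla(\bar y+z)-\bar ua,\ u_\rho\nabla(\bar\varphi+\psi)-\bar ub\big).
$$

The equation for $W_\rho$ therefore says that $y_{u_\rho}=\bar y+z$ and $\varphi_{u_\rho}=\bar\varphi+\psi$. The definition of $U$ gives $d_{u_\rho}=\bar d=0$ outside $D_\rho$. This proves property 1 and the first part of property 2.

To prove (4.4), let $\rho(\theta)>0$. Across the sphere $\partial B_r$ at $x_1+r\theta$, the tangential derivatives and the normal flux of $y_{u_\rho}$ are continuous. The one-sided limits thus satisfy

$$
\nabla y_{u_\rho}\big|_{D_\rho}=\Big[I+\Big(\frac{u_\rho|_{B_r}}\alpha-1\Big)\theta\otimes\theta\Big]\nabla y_{u_\rho}\big|_{B_r},
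\tag{4.5}
$$

and the same relation holds for $\varphi_{u_\rho}$. Along a radial segment of $D_\rho$, the gradients vary by at most $C\|\rho\|_\infty^\gamma$. Consequently, uniformly in $D_\rho$,

$$
\nabla y_{u_\rho}\cdot\nabla\varphi_{u_\rho}=a\cdot b+\Big(\frac{\bar u^2}{\alpha^2}-1\Big)(a\cdot\theta)(b\cdot\theta)+o(1).
$$

Since $\bar d=0$, we have $\Lambda(\alpha-u_d)=\Lambda(\alpha-\bar u)+a\cdot b$. These two relations give (4.4).

Finally, let $s_k\to s$. By the uniform Hölder bounds, a subsequence of $\nabla W_{s_k\rho}$ converges boundedly, and locally uniformly in each of the three open sets associated with $s\rho$. The limit is the gradient of a solution of the same nonlinear equation for $s\rho$. Its restriction to $\Omega\setminus D_{s\rho}$ has norm at most $R_0$. By uniqueness of the fixed point, the limit is $\nabla W_{s\rho}$. This proves the continuity in property 3. For $\rho=0$ the fixed point is zero. $\square$

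**Theorem 4.4.** *Assume* (C2) *and $\Lambda<\Lambda_*$. Then $x_0$, $\theta_0$, a spherical cap $\Sigma\subset S$ and $\varepsilon>0$ can be chosen so that, for every $\rho\in\mathcal P_\varepsilon$ supported in $\Sigma$, the control $u_\rho$ is stationary and*

$$
J(u)\ge J(u_\rho)+\frac\nu4\|u-u_\rho\|_2^2\qquad\forall u\in\mathcal K\ \text{ with }\|u-u_\rho\|_\infty\le\varepsilon .
\tag{4.6}
$$

*Different functions $\rho$ give different controls, and $u_\rho\to\bar u$ in $L^2(\Omega)$ as $\|\rho\|_{C^2}\to0$.*

*Proof.* Choose $x_0\in\Omega$ with $(\bar u+\alpha)h/\alpha^2>\Lambda$ at $x_0$, and choose $\theta_0$ optimal in (1.1) at $x_0$. Then $\sigma(\theta_0)>0$, so $\sigma\ge2c>0$ on a cap $\Sigma$ around $\theta_0$. By (4.4), $d_{u_\rho}\ge c$ in $D_\rho$ for small $\rho$ supported in $\Sigma$. Since $u_\rho=\alpha$ in $D_\rho$ and $d_{u_\rho}=0$ elsewhere, $u_\rho$ is stationary.

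For small $\rho$ we have $\{u_\rho=\alpha\}=D_\rho$ up to a null set, so $u_\rho$ determines $\rho$. The convergence to $\bar u$ follows from Proposition 4.3.

Suppose that (4.6) fails for every $\varepsilon$. Then there are $\rho_k\to0$ in $C^2(S)$, supported in $\Sigma$, and $\tilde u_k\in\mathcal K$ such that, with $u_k=u_{\rho_k}$ and $\lambda_k=\|\tilde u_k-u_k\|_2>0$,

$$
\|\tilde u_k-u_k\|_\infty\le1/k,\qquad J(\tilde u_k)-J(u_k)<\nu\lambda_k^2/4 .
$$

We can assume that $v_k=(\tilde u_k-u_k)/\lambda_k\rightharpoonup v$ in $L^2(\Omega)$. Set $z_k=T_{\tilde u_k}(v_k\nabla y_{u_k})$ and $\zeta_k=T_{\tilde u_k}(v_k\nabla\varphi_{u_k})$. In $D_{\rho_k}$ we have $0\le\lambda_kv_k\le1/k$, hence $v_k/\lambda_k\ge kv_k^2$. So (2.2) gives

$$
\frac\nu2>2ck\int_{D_{\rho_k}}v_k^2+\Lambda+\|z_k\|_2^2+2\int\tilde u_k\nabla z_k\cdot\nabla\zeta_k .
\tag{4.7}
$$

The last two terms are bounded, by (2.1) and property 1 of Proposition 4.3. Therefore $\int_{D_{\rho_k}}v_k^2\to0$. Together with property 2, this implies

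$$
\|v_k(\nabla y_{u_k}-a)\|_2+\|v_k(\nabla\varphi_{u_k}-b)\|_2+\|v_k(\tilde u_k-\bar u)\|_2\to0 .
$$

Up to terms that tend to zero, we may thus replace $z_k$ and $\zeta_k$ by $T_{\tilde u_k}(v_ka)$ and $T_{\tilde u_k}(v_kb)$, and $\int hv_k^2/\tilde u_k$ by $\int hv_k^2/\bar u$. Apply Lemma 2.3 to the sequence $\tilde u_k$, with $\kappa=2$ and $m_k=2\tilde u_k$. From (4.7) and (4.1) we obtain

$$
\begin{aligned}
\frac\nu2&\ge J''(\bar u)v^2+\liminf_{k\to\infty}\int\Big(\Lambda-\frac{2h}{\bar u}\Big)(v_k^2-v^2)\\
&\ge J''(\bar u)v^2+\nu(1-\|v\|_2^2)\ge\nu ,
\end{aligned}
$$

which is impossible. $\square$

*Proof of Theorem 1.2.* Part 1, and the stability estimate of part 3 for $\Lambda>\Lambda_*$, follow from Corollary 3.2. Part 2 follows from Theorem 4.4.

It remains to show that the estimate fails if $\Lambda\le\Lambda_*$. Given $\eta>0$, we can choose $x_0$ and $\theta_0$ with $\sigma(\theta_0)>-\eta$. For small $\rho\ne0$ supported near $\theta_0$, (4.4) gives $d_{u_\rho}\ge-2\eta$ in $D_\rho$. The control $u_\rho$ is stationary for $J-(e,\cdot)_{L^2}$ with $e=\min\{d_{u_\rho},0\}$, and

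$$
\|e\|_2\le2\eta\,|D_\rho|^{1/2},\qquad\|u_\rho-\bar u\|_2\ge\min_{\bar\Omega}(\bar u-\alpha)\,|D_\rho|^{1/2}.
$$

Since $\eta$ is arbitrary and $u_\rho\to\bar u$ in $L^2(\Omega)$, no pair $\varepsilon,C$ has the required property. $\square$

The next consequence is a test for accumulation in which neither $\Lambda$ nor the adjoint state appears.

**Corollary 4.5.** *Assume* (C2). *If $u_d-\bar u>\alpha^2/(\bar u+\alpha)$ on a set of positive measure, then the conclusion of Theorem 4.4 holds.*

*Proof.* Since $\bar d=0$, we have $h\ge-a\cdot b=\Lambda(u_d-\bar u)$ almost everywhere. Hence $\Lambda_*>\Lambda$. $\square$

*Verification of Example 1.1.* For $\bar u\equiv1$ we have $\bar y=\frac12(1-|x|^2)$ and $\bar\varphi=-\bar y$. Thus $a=-x$, $b=x$, $\bar d=0$, $h=|x|^2$ and $\Lambda_*=6$. In (2.2) and (2.4) we have $\zeta=-z$. By (2.1), with $v=u-\bar u$,

$$
J(u)-J(\bar u)\ge\frac\Lambda2\|v\|_2^2-\int\frac{|x|^2v^2}{u}\ge\Big(\frac\Lambda2-2\Big)\|v\|_2^2 .
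$$

Likewise, $J''(\bar u)v^2\ge(\Lambda-2)\|v\|_2^2$ for every $v$. So Theorem 1.2 applies.

For $4<\Lambda<6$, take $\rho\ne0$ as in Theorem 4.4. The required curve is $s\mapsto u_{s\rho}$. The function $s\mapsto J(u_{s\rho})$ is continuous, and it exceeds $J(\bar u)$ for $s>0$. Its range is therefore a nondegenerate interval.

**Remark 4.6.** *For* (P), *the maximum principle of* [12], [13] *reads*

$$
d_u(w-u)+\Big(\frac\Lambda2-\frac{h_u}{w}\Big)(w-u)^2\ge0\qquad\forall w\in[\alpha,\beta].
$$

*Take $u=u_\rho$ and $w=\bar u(x)$ at a point $x\in D_\rho$. By* (4.4) *and* (4.5), *the left hand side is at most $(\bar u-\alpha)^2(h/\alpha-\Lambda/2)+o(1)$. So if $\Lambda>2\max h/\alpha$, as in Example 1.1, the maximum principle rejects the controls $u_\rho$ for small $\rho\ne0$, although they satisfy* (4.6). *We do not know whether local minima in the $L^2$ sense can accumulate at $\bar u$ in this situation. We also leave open the isolation of $\bar u$ for $\Lambda=\Lambda_*$, and the sharpness of* (3.1) *when a bound is active.*

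## 5. Failure of local convexity.

In the setting of [4], the second derivative remains coercive near the solution. For (P) this fails as soon as $h\not\equiv0$, even in $L^\infty$-neighborhoods and even if $\Lambda>\Lambda_*$.

**Theorem 5.1.** *Assume* (C2) *and $h\not\equiv0$. For all $\eta,M>0$, there exist $u\in\mathcal K$ and $v\in L^\infty(\Omega)$ such that*

$$
\|u-\bar u\|_\infty\le\eta\qquad\text{and}\qquad J''(u)v^2<-M\|v\|_2^2 .
$$

*Proof.* We first describe the insertion of one layer. Let $u\in\mathcal K$ be Hölder continuous near $x_0\in\Omega$, and let $w\in[\alpha,\beta]$ and $\theta_0\in S$. Use the sets of §4 with $r$ small and $\rho(\theta_0)>0$. Let $u^s=w$ in $D_{s\rho}$ and $u^s=u$ elsewhere.

As $s\to0$, the states and adjoint states of $u^s$ converge in $H^1_0(\Omega)$ to those of $u$. The right hand sides of their equations are bounded in $L^\infty(\Omega)$ by [9, Theorem 8.16]. By Theorem 4.1, their gradients converge uniformly in $B_r$. The transmission relation (4.5), with $w$ in place of $\alpha$, now gives a point of $D_{s\rho}$ at which the two gradients are arbitrarily close to

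$$
H\nabla y_u(x_0)\quad\text{and}\quad H\nabla\varphi_u(x_0),\qquad H=I+\Big(\frac{u(x_0)}w-1\Big)\theta_0\otimes\theta_0 .
$$

Near this point $u^s$ is constant, so the procedure can be repeated there.

If $h_u(x_0)>0$, then both gradients are nonzero at $x_0$. Choose $t>0$ with $|t\nabla y_u|=|t^{-1}\nabla\varphi_u|$ at $x_0$, and write these two vectors as $P+Q$ and $P-Q$. Then $P\perp Q$ and $h_u(x_0)=|Q|^2$. Two choices of the normal are useful.

- If $\theta_0$ is parallel to $Q$, then $H$ fixes $P$ and multiplies $Q$ by $u(x_0)/w$.
- If $\theta_0\perp Q$ and $P\in\mathbb R\theta_0$, then $H$ fixes $Q$ and multiplies $P$ by $u(x_0)/w$. Such a direction exists because $n\ge2$.

In both cases the two vectors remain orthogonal.

Now choose a ball in which $h>0$, and constants $w_1<w_2$ in $[\alpha,\beta]$ with $|w_i-\bar u|\le\eta$ in this ball. All layers are placed inside it. Starting from $\bar u$, insert a layer of the second kind with value $w_2$. Then alternate layers of the first kind with value $w_1$ and layers of the second kind with value $w_2$, each centered at the point obtained in the previous step.

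Each pair of steps multiplies the value of $h_u$ at the current point by $(w_2/w_1)^2$, up to an arbitrarily small error. After finitely many steps we reach a control $u$ with $\|u-\bar u\|_\infty\le\eta$, and a point near which $u$ is constant and at which $\Lambda-2h_u/u<-M$. Lemma 2.2 completes the proof. $\square$

In Example 1.1 with $\Lambda>6$, the solution therefore has the first two properties established in [4], quadratic growth and isolation in $L^2$, but not the third. For $4<\Lambda<6$ it has only the first.

## REFERENCES

[1] A. Alalabi, L. Bociu, and P. Manns. Optimizing the principal coefficient of elliptic equations using $L^p$-regularity, $p<\infty$. arXiv:2606.17788, 2026.

[2] U. Aßmann and A. Rösch. Identification of an unknown parameter function in the main part of an elliptic partial differential equation. *Z. Anal. Anwend.*, 32:163–178, 2013.

[3] T. Bayen, J. F. Bonnans, and F. J. Silva. Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations. *Trans. Amer. Math. Soc.*, 366(4):2063–2087, 2014.

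[4] E. Casas and F. Tröltzsch. Second order analysis for optimal control problems: improving results expected from abstract theory. *SIAM J. Optim.*, 22(1):261–279, 2012.

[5] A. Cherkaev. *Variational Methods for Structural Optimization.* Springer, 2000.

[6] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields*, 12:421–431, 2022.

[7] J. L. Ericksen. Equilibrium of bars. *J. Elasticity*, 5:191–201, 1975.

[8] M. Giaquinta and L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs.* Second edition, Edizioni della Normale, 2012.

[9] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[10] Y. Y. Li and L. Nirenberg. Estimates for elliptic systems from composite material. *Comm. Pure Appl. Math.*, 56:892–925, 2003.

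[11] Y. Y. Li and M. Vogelius. Gradient estimates for solutions to divergence form elliptic equations with discontinuous coefficients. *Arch. Ration. Mech. Anal.*, 153:91–151, 2000.

[12] H. Lou and J. Yong. Optimality conditions for semilinear elliptic equations with leading term containing controls. *SIAM J. Control Optim.*, 48:2366–2387, 2009.

[13] H. Lou and J. Yong. Second-order necessary conditions for optimal control of semilinear elliptic equations with leading term containing controls. arXiv:1703.08649, 2017.

[14] F. Murat. Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients. *Ann. Mat. Pura Appl.*, 112:49–68, 1977.

[15] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. *J. Eur. Math. Soc.*, 25:2127–2162, 2023.

[16] L. Tartar. *The General Theory of Homogenization: A Personalized Introduction.* Springer, 2009.

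[17] D. Wachsmuth. Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle. arXiv:2405.04204, 2024.
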